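# Throughput Optimality of Static Priorities in Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximal scheduling in a single-hop wireless network with one static priority vector, which is chosen from the arrival rates and must stabilize every arrival process with those rates. We determine the interference graphs on which this scheme achieves the entire optimal stability region. They are exactly the graphs that can be built from one link by adding links whose neighbors form a clique, and by substituting (house, hole, domino)-free graphs for links. These graphs can be recognized in polynomial time, and on them a greedy priority assignment stabilizes every feasible rate vector. On every other graph, some strictly feasible rate vector is unstable under each priority vector, for suitable arrivals that are i.i.d. over time but may be correlated across links. The class contains networks where the earlier efficiency guarantee is arbitrarily close to zero, and it is a proper subclass of the local pooling graphs.

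## I. Introduction

A basic question about a simple wireless scheduler is on which networks it loses no throughput. Max-weight scheduling [1] is optimal on every interference graph, but it solves an NP-hard problem in each time slot. Maximal scheduling [2] is easy to implement, but it can lose almost all of the throughput even on a star. Longest Queue First (LQF) scheduling lies between the two. Dimakis and Walrand [3] proved it optimal under the *local pooling* condition, and Birand *et al.* [4] characterized the networks that satisfy this condition under node exclusive interference.

Li and Negi [5] studied a scheduler that needs no exchange of queue lengths. It serves the links greedily in a *static* order, computed from the arrival rates. They proved that it achieves a region $\Lambda_{\mathsf{sp}}$, which contains a fraction $1/\Delta_{\mathsf{sp}}$ of the optimal region, where $\Delta_{\mathsf{sp}}$ is the prioritized interference degree. From this they deduced optimality for acyclic interference graphs, and their argument extends to chordal graphs. They also showed that time sharing among $n+1$ priority vectors is optimal in any network with $n$ links [6], [7].

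These results leave open when *one* priority vector suffices, because $\Lambda_{\mathsf{sp}}$ is only a lower bound. It treats the higher priority neighbors of a link as if they never transmitted together. However, other links can force them to do so. In a 4-cycle, for example, two opposite links have the same neighbors, so the lighter of the two can transmit in every slot used by the heavier one.

In this paper, we answer the question for all interference graphs. Call two links *partners* if their neighborhoods contain the same nonadjacent pairs. We show that static priorities are throughput optimal if and only if every induced subgraph has two partners or a link whose neighbors form a clique. As in [5], stability is required for all arrival processes with the given rates, including those correlated across links. When the condition holds, a small change to the assignment algorithm of [5] stabilizes every feasible rate vector. The unchanged algorithm can fail.

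The condition involves exponentially many subgraphs, so we next prove a structure theorem for it. This theorem gives an explicit construction of all optimal graphs and a polynomial time test. It also shows that optimality of static priorities implies local pooling, and the converse is false. To our knowledge, neither the characterization nor the structure theorem was known.

Section II gives the model. Section III states the characterization and the structure theorem, and Section IV presents the priority assignment. Section V gives consequences and examples, and Section VI concludes. The main proofs are in the appendices.

## II. System Model

We use the model of [5].

### A. Network Model

The interference graph $G$ has a set $V$ of $n$ links as its vertices, and adjacent links cannot transmit together. We identify a set $X\subseteq V$ with the subgraph it induces, and an independent set with its indicator vector. We write $N_X(i)$ for the neighbors of $i$ in $X$, and $N_X[i]=N_X(i)\cup\{i\}$. The subscript is omitted when $X=V$. We write $X+i$ and $X-i$ for adding and deleting a link, and $\lambda(X)=\sum_{i\in X}\lambda_i$.

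Time is slotted, and a bounded number of packets arrives at the end of each slot. The cumulative arrivals satisfy $A(t)/t\to\lambda$ with probability 1, and are otherwise arbitrary. In slot $t$, each link of an independent set $\sigma(t)$ of backlogged links sends one packet. The queues are
$$Q(t)=Q(0)+A(t)-D(t),\qquad D(t)=\sum_{s=1}^t\sigma(s).$$

### B. Maximal Scheduling with Static Priorities

A priority vector $p$ ranks the links from $1$ (highest) to $n$ (lowest). In each slot, the scheduler scans the links in this order and selects every backlogged link that has no selected neighbor. Thus, whenever a link is backlogged, it or one of its higher priority neighbors transmits [5, Lemma 1].

### C. Performance Metrics

The network is *rate stable* if $D(t)/t\to\lambda$ with probability 1. The optimal region $\Lambda_{\mathsf{opt}}$ is the convex hull of the independent sets [1]. Let $\Lambda^*_p$ be the set of $\lambda$ for which $p$ gives rate stability for every initial state and every arrival process with rate $\lambda$. Define
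$$\Lambda^*_{\mathsf{sp}}=\bigcup_p\Lambda^*_p,\qquad \gamma^*=\sup\{\theta:\theta\Lambda_{\mathsf{opt}}\subseteq\Lambda^*_{\mathsf{sp}}\}.$$
We call $G$ *SP-optimal* if $\Lambda^*_{\mathsf{sp}}=\Lambda_{\mathsf{opt}}$.

The lower bound $\Lambda_{\mathsf{sp}}\subseteq\Lambda^*_{\mathsf{sp}}$ of [5] consists of the rates for which, under some $p$, each link and its higher priority neighbors have total rate at most $1$.

### D. Hidden Pairs and Partners

A *hidden pair* of a link $i$ in $X$ is a pair of nonadjacent links in $N_X(i)$. Let $\mathcal H_X(i)$ be the set of these pairs. A link $i\in X$ is *simplicial* in $X$ if $\mathcal H_X(i)=\emptyset$, that is, if $N_X(i)$ is a clique. Distinct links $i,j\in X$ are *partners* in $X$ if $\mathcal H_X(i)=\mathcal H_X(j)$.

## III. Optimality of Static Priorities

### A. A Necessary and Sufficient Condition

**Theorem 1.** *The graph $G$ is SP-optimal if and only if the following holds.*

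**(P)** *Every nonempty $X\subseteq V$ contains a link that is simplicial in $X$, or two links that are partners in $X$.*

*Proof:* Necessity follows from Theorem 2, and sufficiency from Theorem 4. ∎

When (P) fails, throughput is lost strictly inside the optimal region.

**Theorem 2.** *If (P) fails, there is a rate vector $\lambda$ in the interior of $\Lambda_{\mathsf{opt}}$ with the following property. For every $p$, some arrival process with rate $\lambda$, i.i.d. over time slots and possibly correlated across links, makes the initially empty network unstable. In particular, $\gamma^*<1$.*

The proof takes a set that violates (P) and starts from the average of its maximal independent sets. We perturb this rate vector so that every link of the set can be starved if it is ranked last. A duality argument shows that one perturbation works for all these links at once.

*Proof:* See Appendix A. ∎

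### B. Structure and Recognition

A *hole* is an induced cycle of length at least five. The *house* is a 4-cycle together with a fifth link adjacent to exactly two consecutive links of the cycle. The *domino* is the $2\times3$ grid. A graph is *HHD-free* if it has none of these as an induced subgraph. Examples include chordal graphs and complete multipartite graphs.

To *substitute* a graph $H$ for a link $i$ is to replace $i$ by $H$ and join every link of $H$ to the former neighbors of $i$.

**Theorem 3.** *A graph satisfies (P) if and only if it can be built from a single link by a sequence of the following operations:*

1. *add a link whose neighbors form a clique, possibly empty;*
2. *substitute a nonempty HHD-free graph for a link.*

The difficulty is that two partners need not have the same neighbors, and need not lie in a common substituted part. The proof shows that some operation can nevertheless always be undone.

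*Proof:* See Appendix B. ∎

**Corollary 1.** *SP-optimality can be decided in polynomial time.*

*Proof:* See Appendix D. ∎

## IV. Priority Assignment

The assignment of [5] repeatedly gives the lowest remaining priority to a link of smallest neighborhood load. Algorithm 1 restricts the links over which this minimum is taken.

> **Algorithm 1: Priority Assignment with Partners**
>
> 1. Set $U\gets V$.
> 2. Among the links of $U$ that are simplicial in $U$ or have a nonadjacent partner in $U$, choose a link $k$ minimizing $\lambda(N_U[k])$.
> 3. Set $p_k\gets|U|$ and $U\gets U-k$. If $U\ne\emptyset$, go to step 2.

**Theorem 4.** *If (P) holds, step 2 is always possible. For every $\lambda\in\Lambda_{\mathsf{opt}}$, the output $p$ satisfies $\lambda\in\Lambda^*_p$.*

The reason is a comparison that holds in every slot. While $k$ is backlogged, $N_U[k]$ sends at least as many packets as $N_U[j]$, for any partner $j$. The latter neighborhood is stable by induction and carries at least as much load. This argument works even when both loads are far above $1$.

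*Proof:* See Appendix C. ∎

Two links are partners exactly when the unions of their hidden pairs coincide. A direct implementation therefore takes $O(n^4)$ operations.

## V. Consequences and Examples

### A. The Earlier Guarantee

We have $\Lambda_{\mathsf{sp}}=\Lambda_{\mathsf{opt}}$ exactly for chordal graphs. Indeed, in a chordal graph one can repeatedly remove a simplicial link [8]. On an induced cycle of length $m\ge4$, the uniform rate $\lfloor m/2\rfloor/m>1/3$ is feasible but lies outside $\Lambda_{\mathsf{sp}}$.

On other SP-optimal graphs the difference can be arbitrarily large. The graph $K_{m,m}$ is HHD-free, so static priorities support the uniform rate $1/2$. The region $\Lambda_{\mathsf{sp}}$ allows only $1/(m+1)$, and $\Delta_{\mathsf{sp}}=m$.

The restriction in step 2 is needed. Take two nonadjacent links $a,b$, and join both to every link of a 4-cycle and to one further link $v$. This graph is HHD-free. Give rate $0.5$ to $a$ and $b$, rate $0.16$ to each cycle link, and rate $0.45$ to $v$. These rates can be served in a fraction $0.95$ of the slots. The respective neighborhood loads are $1.59$, $1.48$ and $1.45$, so the unrestricted rule ranks $v$ last.

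Now, in each slot, send packets to one of the two diagonals of the cycle with probability $0.16$ each, to $\{a,b\}$ with probability $0.32$, or to $\{a\}$ or $\{b\}$ with probability $0.18$ each. All these packets leave in the next slot. Link $v$ can then use only a fraction $0.32$ of the slots, and is unstable.

### B. LQF Scheduling

A graph satisfies *overall local pooling* if every nonempty induced subgraph has nonnegative link weights, not all zero, that give all its maximal independent sets the same weight [3], [4].

**Corollary 2.** *Every SP-optimal graph satisfies overall local pooling. The converse is false.*

*Proof:* See Appendix D. ∎

### C. Node Exclusive Interference

Here the links are the edges of a simple undirected network, and two links interfere when they share a node. A *block* of the network is a bridge or a maximal 2-connected subgraph.

**Corollary 3.** *Under node exclusive interference, the interference graph is SP-optimal if and only if every block has at most four nodes and each connected component has at most one block with four nodes.*

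*Proof:* See Appendix D. ∎

## VI. Conclusion

We characterized the interference graphs on which one rate-dependent priority vector achieves the optimal stability region. We also gave polynomial time algorithms to recognize these graphs and to assign priorities on them. The instability result uses arrivals that may be correlated across links. It does not determine the optimal graphs for independent Bernoulli arrivals, which we leave open.

## Appendix A: Proof of Theorem 2

Let $X$ be a nonempty set with no simplicial link and no partners. In the first part of the proof, all neighborhoods, hidden pairs and independent sets are taken in $X$.

### A. The Rate Vector

Let $\mu$ be the average of the maximal independent sets. All its entries are positive. Let $\mathcal I_v$ be the family of independent sets that meet $N[v]$, which includes every maximal independent set. Let $\mathbf 1_v$ be the unit vector of $v$.

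**Lemma 1.** *There are a vector $x\ge0$ and numbers $\beta_v,\alpha_{v,I}\ge0$ such that*
$$x+\beta_v\mathbf 1_v+\sum_{I\in\mathcal I_v}\alpha_{v,I}(I-\mu)=-\mathbf 1_v\qquad\text{for all }v\in X.\tag{1}$$

*Proof:* Otherwise, Farkas' lemma gives vectors $w^v\in\mathbb R^X$ with
$$\sum_v w^v\ge0,\qquad w^v_v\ge0,\qquad\sum_v w^v_v>0,$$
and
$$w^v\cdot I\ge c_v:=w^v\cdot\mu\qquad\text{for all }I\in\mathcal I_v.\tag{2}$$
The maximal independent sets have average weight $c_v$ under $w^v$. By (2), each of them has weight exactly $c_v$. (Such weightings were studied in [9], and the nonnegative ones define local pooling.)

Let $K_v=\{j:N[v]\subseteq N[j]\}$. We claim that
$$w^v_j\le0\quad(j\notin K_v),\qquad w^v_j\le w^v_v\quad(j\in K_v).\tag{3}$$
If $j\notin K_v$, choose $k\in N[v]\setminus N[j]$ and a maximal independent set $I\supseteq\{j,k\}$, and apply (2) to $I-j$. If $j\in K_v$, choose a maximal independent set $I\ni j$, and apply (2) to the independent set $I-j+v$. This proves (3).

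Every $v$ has a hidden pair $\{s,t\}$. We have $s\notin K_v$, and $s$ is adjacent to all of $K_v$. So a maximal independent set containing $s$ avoids $K_v$, and all its links have nonpositive weight under $w^v$. Hence $c_v\le0$. On the other hand, $\sum_vc_v=(\sum_vw^v)\cdot\mu\ge0$. Since $\mu>0$, we obtain
$$c_v=0\ \text{ for all }v,\qquad\sum_vw^v=0.$$

It follows that $w^v$ vanishes on every maximal independent set containing $s$, and so it vanishes outside $N(s)$. This holds for both links of every hidden pair of $v$. Therefore
$$w^v_j\ne0\ \Longrightarrow\ \mathcal H(v)\subseteq\mathcal H(j).\tag{4}$$

Among the links with $w^v_v>0$, choose $v$ with $|\mathcal H(v)|$ smallest. Since the vectors sum to zero, some $u\ne v$ has $w^u_v<0$. A maximal independent set containing $v$ has weight zero under $w^u$, so $w^u$ also has a positive entry. By (3), $w^u_u>0$. By (4), $\mathcal H(u)\subseteq\mathcal H(v)$, and the choice of $v$ forces equality. Thus $u$ and $v$ are partners, a contradiction. ∎

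Choose $\varepsilon>0$ with $\varepsilon\sum_I\alpha_{v,I}\le1$ for all $v$, and put $\lambda^0=\mu-\varepsilon x$. By (1),
$$\nu^v:=\lambda^0-\varepsilon(1+\beta_v)\mathbf 1_v=\mu+\varepsilon\sum_{I\in\mathcal I_v}\alpha_{v,I}(I-\mu)$$
is the mean of a probability distribution $\pi_v$ on $\mathcal I_v$. In particular, $0\le\nu^v\le\lambda^0\le\mu$. So $\lambda^0$, extended by zero to $V$, lies in $\Lambda_{\mathsf{opt}}$.

Choose $\eta\in(0,1)$ with $\eta<(1-\eta)\varepsilon$, and let
$$\lambda=(1-\eta)\lambda^0+\frac{\eta}{n+1}\mathbf 1.$$
This is an interior point of $\Lambda_{\mathsf{opt}}$, because $\mathbf 1/(n+1)$ is one.

### B. The Arrival Process

We use arrivals that are served immediately, as in the starvation examples of [2], [5]. Given $p$, let $v$ be the lowest priority link of $X$.

In each slot, independently draw a set $J$. With probability $1-\eta$, draw it from $\pi_v$. Otherwise, choose it uniformly among the empty set and the $n$ singletons. Each link of $J-v$ receives one packet, and $v$ independently receives one with probability $\lambda_v$. The arrival rate is $\lambda$.

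Since $J$ is independent, induction over slots shows that every link ranked above $v$ sends each packet in the slot after its arrival. This includes all of $X-v$. Thus $v$ is blocked whenever the previous set $J$ met $N_X(v)$, which has probability at least $(1-\eta)(1-\nu^v_v)$. With probability 1,
$$\limsup_{t\to\infty}\frac{D_v(t)}t\le\eta+(1-\eta)(\lambda^0_v-\varepsilon)<\lambda_v.\qquad∎$$

## Appendix B: Proof of Theorem 3

### A. Modules

A link outside a set $M$ is *mixed* on $M$ if it is adjacent to some but not all of $M$. A set $M\subseteq X$ is a *module* of $X$ if $|M|\ge2$ and no link of $X\setminus M$ is mixed on it. We allow $M=X$. A module is *soft* if it is HHD-free.

We use the following theorem of Hoàng and Khouzam [10].

*Every HHD-free graph is a clique, or has a module other than its whole vertex set, or has two nonadjacent simplicial vertices.*

We also use four facts.

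**(F1)** Partners in $X$ are partners in every subset that contains both. Partners in a module of $X$ are partners in $X$. The latter holds because a hidden pair of a link of the module lies entirely inside or entirely outside the module.

**(F2)** If $i,j$ are partners in $X$ and $k\in N_X(i)\setminus N_X(j)$, then $N_X[i]\subseteq N_X[k]$. Indeed, $k$ lies in no hidden pair of $j$, and hence in none of $i$. In particular, adjacent partners have equal closed neighborhoods.

**(F3)** A set with a soft module has partners. This follows from the cited theorem and (F1), by induction on the size of the module.

**(F4)** The house, the holes and the domino have no proper modules and no partners. The house has exactly one simplicial link, and the others have none. Since they have no proper modules, substituting one HHD-free graph into another gives an HHD-free graph.

Both operations of Theorem 3 preserve (P). A set containing the added link has a simplicial link. A set containing two links of the substituted graph has partners, by (F3). Any other set is isomorphic to an induced subgraph of the previous graph.

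For the converse, we prove the following.

**Proposition 1.** *If $G$ satisfies (P), every nonempty $X\subseteq V$ has a simplicial link or a soft module.*

Theorem 3 then follows by induction: delete a simplicial link, or delete all but one link of a soft module.

### B. A Minimal Counterexample

A pair of links is *rigid* in $X$ if no soft module of $X$ contains it. A nonempty set $X$ is *locked* if each of its links has a hidden pair in $X$ that is rigid in $X$.

We also need relative versions of these notions. For a fixed pair $f$, a module is *$f$-soft* if it is soft and does not contain both links of $f$. A pair is *$f$-rigid* if no $f$-soft module contains it. Rigid pairs are $f$-rigid, and both properties persist when $X$ is enlarged.

**Lemma 2.** *Let $X$ be nonempty, and let $W\subseteq X$ have no soft module. There is a nonempty $X'$ with $W\subseteq X'\subseteq X$ such that:*

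- *$X'$ has no soft module;*
- *every link of $X'$ that has a rigid hidden pair in $X$ is non-simplicial in $X'$.*

*If $f\subseteq W$, the same holds with "$f$-soft" and "$f$-rigid" throughout.*

*Proof:* Let $M$ be a soft module of $X$. It has at most one link in $W$. Let $m$ be that link, or any link of $M$ if there is none. Let $X^-=X\setminus(M-m)$, and let $\phi:X\to X^-$ send $M$ to $m$ and fix all other links.

Suppose $a\in X^-$ has a rigid hidden pair $g$ in $X$. Then $g\not\subseteq M$. If one link of $g$ is in $M$, the other has no neighbor in $M$, so $a\notin M$ and $a$ is adjacent to $m$. In all cases, $\phi(g)$ is a hidden pair of $a$.

If a soft module $M'$ of $X^-$ contained $\phi(g)$, then $\phi^{-1}(M')$ would be a soft module of $X$ containing $g$, by (F4). So $\phi(g)$ is rigid in $X^-$. Now repeat until no soft module remains.

The relative version has the same proof, since $\phi^{-1}(M')$ contains $f$ only if $M'$ does. ∎

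Suppose Proposition 1 fails. Pass to a minimal nonempty induced subgraph with no simplicial link and no soft module, and call it $G$. It still satisfies (P). We record four properties of $G$.

**(G1)** *No proper subset of $V$ is locked.* This follows from minimality and Lemma 2 with $W=\emptyset$.

**(G2)** *Every module of $G$ contains an induced house.* It is not HHD-free, and (P) excludes holes and dominoes.

An *anticomponent* of a set is a connected component of its complement graph with at least two links. Every neighborhood in $G$ has one. A link mixed on an anticomponent is mixed on some nonadjacent pair in it.

**(G3)** *If $M$ is an anticomponent of $N(e)$, then $M$ contains a house or some link is mixed on $M$. Every link $y$ mixed on $M$ starts an induced path $y,k,e,k'$ with $k,k'\in M$.* This follows from (G2), since no link of $N[e]\setminus M$ is mixed on $M$.

For $x\in X$, a *clone* of $x$ over $X$ is a link $z\notin X-x$ that has the same neighbors as $x$ in $X-x$. We allow $z=x$. The set $X-x+z$ is isomorphic to $X$, and we call it a *copy* of $X$.

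**(G4)** *Suppose $e\in X$ has a neighbor that is a clone of $e$. Then one of the following holds:*

- *(a) five clones of $e$ form a house;*
- *(b) there are adjacent clones $e_1,e_2$ of $e$ and a link $z\notin X$, not a clone of $e$, that is adjacent to $e_1$ but not to $e_2$.*

To see this, take the connected component of $e$ in the set of its clones. If it is a module of $G$, apply (G2). Otherwise, some link outside it is mixed on one of its edges, which gives (b).

The next two subsections each enlarge an induced subgraph as far as possible and examine its clones. This method is familiar from the study of prime graphs, as in [11].

### C. A Largest Set without Partners

**Lemma 3.** *The graph $G$ has nonadjacent partners $u,v$ and an induced path $u,z,e,z'$ avoiding $v$ such that*
$$z\notin N(v),\qquad N[u]\subseteq N[z],\qquad N(z')=N(z)-u,$$
*and $\{z,z'\}$ is the only hidden pair of $e$.*

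*Proof:* Let $X$ be a largest set without partners. By (P), it has a simplicial link $e$. This link is unique, because two simplicial links are partners. Let $R=N_X(e)$, which is a clique.

Each $x\in R$ is non-simplicial, so it has a neighbor $x^*\in X\setminus N[e]$. Then $\{e,x^*\}$ is a hidden pair of $x$ and of every clone of $x$. Everything we prove about $X$ also holds for its copies.

No link of $X$ has five clones forming a house. Otherwise, replacing the link by this house gives a larger set without partners, because any two of its links lie in the house or in a copy of $X$.

*Step 1: Every neighbor $z$ of $e$ is a clone of a link of $R+e$.*

We may assume $z\notin X$. By maximality and (F1), $z$ has a partner $x$ in $X+z$. If they are adjacent, the claim follows from (F2).

Suppose they are nonadjacent. Then $x\ne e$, so $x$ and $z$ share a hidden pair in $X$. This pair is not contained in the clique $R+e$. By (F2), $e$ must therefore be adjacent to $x$, so $x\in R$.

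By (F2) again, any link of $X-x$ adjacent to exactly one of $x,z$ lies in $R$, and hence is adjacent to $x$. So $X-x+z$ is isomorphic to a graph $X^\circ$ obtained from $X$ by deleting some edges inside $R$. If no edge is deleted, $z$ is a clone of $x$.

Otherwise, we show that $X^\circ$ violates (P). It has no simplicial link: $e$ gains a hidden pair, each $q\in R$ keeps $\{e,q^*\}$, and all other links keep their hidden pairs. To see that it has no partners, consider three cases.

- For a link outside $R$, its hidden pairs in $X$ are its hidden pairs in $X^\circ$ other than the deleted edges. So two links outside $R$ are not partners.
- A link in $R$ has a hidden pair containing $e$, and a link outside $R$ has none.
- Two links of $R$ have different neighbors in $X\setminus N[e]$, as they are not partners in $X$. So they have different hidden pairs containing $e$.

This contradiction completes Step 1.

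*Step 2: No neighbor of $e$ is a clone of $e$.*

Otherwise (G4)(b) holds. Passing to a copy, assume $e_1=e$. By Step 1, $z$ is a clone of some $x\in R$. In $X+e_2+z$, any two links lie in a copy of $X$, except possibly for
$$\{e,e_2\},\qquad\{x,z\},\qquad\{z,e_2\}.$$
In these three pairs, the first link has the hidden pair $\{e_2,z\}$, $\{e_2,x^*\}$ and $\{e,x^*\}$, respectively, and the second link does not. So this larger set has no partners, a contradiction.

*Step 3: Finding $u$ and $v$.*

Let $M$ be an anticomponent of $N(e)$, and let $z\in M$. By Steps 1 and 2, we may pass to a copy in which $z\in R$. A link of $M$ nonadjacent to $z$ is a clone of some link of the clique $R$, and that link must be $z$. Repeating this along paths in the complement of $M$ shows that all links of $M$ are clones of $z$.

Thus $M$ contains no house, and (G3) gives an induced path $u,z,e,z'$ with $z,z'\in M$. Here we have renamed $z$ and passed to the corresponding copy, so that $z\in X$. Also $u\notin X$, because $u$ is mixed on two clones of $z$.

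The larger set $Y=X+z'+u$ has partners. The hidden pair $\{e,u\}$ distinguishes $z$ from $z'$, and every other pair in $X+z'$ lies in a copy of $X$. Hence $u$ has a partner $v$ in $Y$.

The hidden pair $\{e,z^*\}$ shows that $v\ne z,z'$. Since $\{z,z'\}$ is not a hidden pair of $u$, the link $v$ is not adjacent to both of these clones. So it is adjacent to neither, and in particular $v\ne e$. By (F2), $u$ and $v$ are nonadjacent and $N_Y[u]\subseteq N_Y[z]$. By construction, $N_Y(z')=N_Y(z)-u$, and $\{z,z'\}$ is the only hidden pair of $e$ in $Y$.

It remains to show that $Y=V$. By (F3), all pairs in $X$ are rigid. Every link of $Y-e$ has a hidden pair in $X$, where for $u$ we use one of $v$. A module of $Y$ containing $z,z'$ must contain $u$ and then $e$, so it contains the rigid pair $\{z,e\}$. Thus $\{z,z'\}$ is rigid too. So $Y$ is locked, and $Y=V$ by (G1). ∎

### D. A Smaller Locked Set

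We now contradict (G1) by finding a locked set that misses $u$ or $v$. Let $\Gamma=\{u,z,e,z'\}$ be the path of Lemma 3.

Let $B$ be an anticomponent of $N(u)$. Since $u,v$ are partners, $B$ is also an anticomponent of $N(v)$. Let $C$ be the set of links adjacent to all of $B$. Then
$$u,v,z,z'\in C,\qquad N(u)\cup N(v)\subseteq B\cup C.\tag{5}$$
Moreover, $e\notin B$, and $e$ has no hidden pair in $B$.

Suppose $B$ is a module of $G$. Then it contains a house $H$, and $e$ has no neighbor in $B$. In $H\cup\Gamma$, the pairs of $H$ are rigid. So is $\{z,z'\}$, since a module containing it contains $u$, then $e$, and then $H$. Hence $H\cup\Gamma$ is locked and misses $v$, a contradiction.

Therefore there are nonadjacent $s,t\in B$ and a link $r\notin B$ adjacent to $s$ but not to $t$. Fix $f=\{s,t\}$.

An *anchor* is an induced path $y,k,d,k'$ such that $y\in\{u,v\}$, $k,k'\in C$, and $d$ is not adjacent to both $s$ and $t$. The path $\Gamma$ is an anchor.

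**Lemma 4.** *Let $Y$ contain $f$, an anchor $y,k,d,k'$, and a link $r'\notin B$ mixed on $f$. Then $f$ and $\{k,k'\}$ are rigid in $Y$. Further, $Y$ is locked if each of its links outside $B$ and the anchor has an $f$-rigid hidden pair in $Y$.*

*Proof:* Choose $b\in f$ nonadjacent to $d$. A module containing $k,k'$ must contain, in turn, $y$, $d$ and $b$. These five links form a house, so $\{k,k'\}$ is rigid.

By (5), $y$ is not adjacent to $r'$. A module containing $f$ must therefore contain, in turn, $r'$, $y$, $k'$ and $k$. So $f$ is rigid, and consequently every $f$-rigid pair is rigid.

Finally, $d$ and the links of $Y\cap B$ have the hidden pair $\{k,k'\}$, while $y,k,k'$ have the hidden pair $f$. ∎

If $r$ were adjacent to both $z$ and $z'$, then $\Gamma\cup\{s,t,r\}$ would be locked by Lemma 4, and it misses $v$. So we can fix $c\in\{z,z'\}$ nonadjacent to $r$.

Call a set $W\subseteq V\setminus\{u,v\}$ *admissible* if:

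1. it contains an induced path $t,c,s,r'$ for some $r'$, which is necessarily outside $B$;
2. it has no $f$-soft module;
3. at most one of its simplicial links lies outside $B$.

The path $t,c,s,r$ is admissible. Let $W$ be a largest admissible set. All its pairs are $f$-rigid. It has a simplicial link $d\notin B$, since otherwise $W\cup\Gamma$ would be locked by Lemma 4, and this set misses $v$.

The link $d$ is not adjacent to both $s$ and $t$. So $d\notin C$, and by (5) it is adjacent to neither $u$ nor $v$. No clone of $d$ over $W$ equals $u$ or $v$. Replacing $d$ by a clone gives another largest admissible set, in which the clone plays the role of $d$.

Let $R=N_W(d)$. For $x\in R$, the pair $\{x,d\}$ is not a module of $W$, so $x$ has a neighbor $x^*\in W\setminus N[d]$. Every clone of $x$ then has the $f$-rigid hidden pair $\{d,x^*\}$.

We will use the following consequence of maximality.

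**(★)** *There is no set $W^+$ with $W\subseteq W^+\subseteq V\setminus\{u,v\}$ in which $d$, and all but at most one link of $W^+\setminus W$, have $f$-rigid hidden pairs.*

Indeed, Lemma 2 would give an admissible set containing $W$ in which $d$ is not simplicial. That set would be larger than $W$.

*Step 1: Every neighbor $k$ of $d$ is a clone of a link of $R+d$.*

Otherwise, $k$ is a clone of no link of $W$. An $f$-soft module of $W+k$ has at most one link in $W$, and would make $k$ a clone of that link. So there is no such module. Also, $k$ and $d$ are not both simplicial in $W+k$, since $k$ would then be a clone of $d$. Hence $W+k$ is admissible, a contradiction.

*Step 2: No neighbor of $d$ is a clone of $d$.*

Otherwise, apply (G4). In case (a), pass to a copy in which $d$ is a non-simplicial link of the house $H$. Then $W\cup H$ contradicts (★).

In case (b), after passing to a copy, $d$ has an adjacent clone $d_2$ and a neighbor $k$ nonadjacent to $d_2$. By Step 1, $k$ is a clone of some $x\in R$. A module of $W+d_2+k$ containing $d_2,k$ must contain $x^*$. The pair $\{d_2,x^*\}$ is $f$-rigid, as it lies in the admissible set $W-d+d_2$. So $\{d_2,k\}$ is an $f$-rigid hidden pair of $d$. Since $k$ has the hidden pair $\{d,x^*\}$, this contradicts (★).

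*Step 3: The final contradiction.*

By Steps 1 and 2, every neighbor of $d$ has a hidden pair of the form $\{d,x^*\}\subseteq W$. Let $M$ be an anticomponent of $N(d)$. It contains no house $H$, because $W\cup H$ would contradict (★). By (G3), some link is mixed on $M$.

Let $y$ be any such link, and take an induced path $y,k,d,k'$ with $k,k'\in M$. Let $\{d,x^*\}$ be a hidden pair of $k$. A module of $W\cup\{y,k,k'\}$ containing $k,k'$ must contain $y$, then $d$, and then $x^*$. So $\{k,k'\}$ is an $f$-rigid hidden pair of $d$ in this set. By (★), we conclude that $y\in\{u,v\}$.

If $y=u$, then $W\cup\{k,k'\}\cup\Gamma$ is locked by Lemma 4, and it misses $v$. Hence $v$ is the only link mixed on $M$, and $y=v$.

Now $k'\notin B$, since $k'$ is not adjacent to $v$. If $M$ met $B$, it would contain a nonadjacent pair with exactly one link in $B$. The other link would lie outside $B\cup C$, so $u$ would be mixed on $M$ by (5). Thus $M\cap B=\emptyset$.

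By (5), $k\in C$. No link of $B$ is mixed on $M$, so $k'\in C$ as well. Therefore $v,k,d,k'$ is an anchor. By Lemma 4, the set $W\cup\{v,k,k'\}$ is locked. It misses $u$, which contradicts (G1).

This proves Proposition 1 and Theorem 3. ∎

## Appendix C: Proof of Theorem 4

We first show, by induction on $|U|$, that every nonempty $U$ has a simplicial link or two nonadjacent partners. By (P), we may assume that $U$ has adjacent partners $x,x'$. They have equal closed neighborhoods by (F2). For each $a\in U-x'$, the set $\mathcal H_U(a)$ is therefore obtained from $\mathcal H_{U-x'}(a)$ by adding $\{x',y\}$ for every member $\{x,y\}$. So simplicial links and partners in $U-x'$ remain so in $U$. Thus step 2 is always possible.

Fix a sample path with $A(t)/t\to\lambda$. We prove that $Q_k(t)=o(t)$ by induction from the highest priority downward. Let $U$ be the set from which $k$ was chosen. It consists of $k$ and all higher priority links. Define $g(s)$ and $\rho$ as follows.

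- If $k$ is simplicial in $U$, let $g(s)=1$ and $\rho=1$.
- Otherwise, let $j$ be a nonadjacent partner of $k$ in $U$. Let $g(s)=|\sigma(s)\cap N_U[j]|$ and $\rho=\lambda(N_U[j])$.

We have $\lambda(N_U[k])\le\rho$. In the first case this holds because $N_U[k]$ is a clique. In the second it holds because $j$ was also eligible in step 2.

In every slot $s$ in which $k$ is backlogged,
$$|\sigma(s)\cap N_U[k]|\ge g(s).\tag{6}$$
The left side is at least $1$ by the scheduling rule. If $g(s)\ge2$, every link of $\sigma(s)\cap N_U[j]$ lies in a hidden pair of $j$, and hence in $N_U(k)$. This proves (6).

Put $h(s)=g(s)-|\sigma(s)\cap N_U(k)|$, so that (6) reads $\sigma_k(s)\ge h(s)$. The bounded function $h$ involves only links ranked above $k$, since $k\notin N_U[j]$ in the second case. By the induction hypothesis, its time average tends to
$$\bar h=\rho-\lambda(N_U(k))\ge\lambda_k.$$

Suppose $Q_k(t)>0$. Let $\tau<t$ be the last time with $Q_k(\tau)=0$, or let $\tau=0$ if there is none. Link $k$ is backlogged in slots $\tau+2,\dots,t$, so
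$$Q_k(t)\le Q_k(0)+A_k(t)-A_k(\tau)-\sum_{s=\tau+2}^th(s)=(\lambda_k-\bar h)(t-\tau)+o(t).$$
The error term is uniform in $\tau$, because $a(t)=o(t)$ implies $\max_{\tau\le t}|a(\tau)|=o(t)$. Hence $Q_k(t)=o(t)$. ∎

## Appendix D: Proofs of the Corollaries

*Proof of Corollary 1:* While more than one link remains, delete a simplicial link or shrink a soft module to one of its links, in any order. If a single link is reached, (P) holds by Theorem 3. If the process stops earlier, (P) fails by Proposition 1.

To find a soft module, start from each pair of links and add mixed links until none remains. This gives the smallest module containing the pair. A soft module exists if and only if one of these $O(n^2)$ modules is HHD-free, which can be tested in polynomial time [12]. ∎

*Proof of Corollary 2:* We show by induction that every nonempty $X\subseteq V$ has a clique meeting all its maximal independent sets. The indicator vector of this clique gives the required weights, a criterion also used in [4].

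If $i$ is simplicial in $X$, take $N_X[i]$. Otherwise, Proposition 1 and the theorem of [10] give a module $M\ne X$. Shrink $M$ to a link $m$, and take such a clique in the smaller graph. If it contains $m$, replace $m$ by such a clique of $M$. The result works, because each maximal independent set of $X$ projects to a maximal independent set of the smaller graph, and its intersection with $M$ is empty or maximal in $M$.

For the converse, the 5-cycle violates (P). It satisfies overall local pooling, since its maximal independent sets all have size two and its proper induced subgraphs are chordal. ∎

*Proof of Corollary 3:* Consider a connected triangle-free subnetwork with minimum degree at least two and at least five nodes. In its interference graph, no link is simplicial, and every neighbor of a link lies in a hidden pair of that link. So partners would be two disjoint edges that meet exactly the same other edges. Their four nodes would then form a connected component, which is impossible. Hence such a subnetwork violates (P).

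A block with at least five nodes contains a cycle of length at least five or a $K_{2,3}$. Indeed, if its longest cycle has length four, a fifth node lies on a path outside the cycle joining two of its nodes. This path must have length two and opposite ends. Similarly, two four-node blocks in one component give two 4-cycles joined by a path, possibly of length zero. Each of these subnetworks is of the kind above, which proves necessity.

Conversely, assume the block condition. A component with several blocks has an end block with at most three nodes. Its links can be deleted one at a time as simplicial links, starting in a triangle with the edge opposite the cut node. Eventually every component has at most four nodes. The remaining interference graph is a disjoint union of induced subgraphs of $K_{2,2,2}$, and is HHD-free. Theorems 3 and 1 complete the proof. ∎
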